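# A limit on deliberation: The optimal performance curve when decision difficulty is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal performance curve of the drift diffusion model relates error rate to decision time for a reward rate maximizer who faces the same difficulty on every trial. In this article we ask what remains of the curve when difficulty varies unpredictably and any stopping rule may be used. We assume that the two alternatives are symmetric, that drift is constant within a trial, and that the probability of an alternative being correct does not fall as the drift toward it grows. The drift distribution is otherwise arbitrary. We prove that an optimal decision maker's mean decision time never exceeds the peak of the curve, about 19.14% of the total delay between decisions, and that only the pure drift diffusion model reaches this limit. For error rates above about 8.32%, the possible optimal performances fill exactly the region under the curve. Some such restriction is needed: with two difficulty levels, optimal performance lies above the curve at some arbitrarily small error rates. If thresholds must stay fixed within a trial, the curve is an upper bound at every error rate.

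## 1. Introduction

This article asks how long it can be worth deliberating in a two-alternative forced choice task. For the pure drift diffusion model (DDM) the answer is known exactly. We show that the same answer holds for a large class of tasks in which the DDM is no longer optimal and the optimal strategy has no known closed form.

### 1.1. The optimal performance curve

Building on Edwards (1965), Bogacz, Brown, Moehlis, Holmes and Cohen (2006) showed that at the threshold maximizing reward rate, the error rate (ER) and mean decision time (DT) of the pure DDM satisfy

$$\frac{\mathrm{DT}}{D_{total}}=\mathrm{OPC}(\mathrm{ER}),\qquad \mathrm{OPC}(e)=\left[\frac{1}{e\log\frac{1-e}{e}}+\frac1{1-2e}\right]^{-1}.\tag{1.1}$$

Here $D_{total}$ is the sum of the non-decision time and the task's delays. This *optimal performance curve* has no free parameters, and it peaks at $\approx0.1914$ when ER $\approx0.174$.

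Many participants are slower than the curve allows (Bogacz, Hu, Holmes & Cohen, 2010). Proposed reasons include a preference for accuracy, limited practice, and caution about uncertain task parameters (Zacksenhouse, Bogacz & Holmes, 2010; Balci et al., 2011). However, Equation 1.1 presumes a single level of difficulty, and the experimenter cannot observe fluctuations in effective signal strength. Could a slow participant be optimal for some hidden distribution of difficulty?

### 1.2. Decisions of unknown difficulty

Bogacz et al. (2006, Section 5.5) found numerically that Gaussian drift variability lowers the curve when the threshold is fixed. This does not settle the question, because under variable drift the best threshold generally changes during the trial.

Such thresholds have been studied for normal priors (Chernoff, 1961; Bather, 1962; Fudenberg, Strack & Strzalecki, 2018) and computed for perceptual tasks (Drugowitsch et al., 2012; Moran, 2015). They can rise as well as fall (Malhotra et al., 2018). The closest general theory is that of Ekström and Vaicenavicius (2015), who treat the sign of the drift under general priors. They show that the optimal boundaries for the posterior probability are monotone and satisfy integral equations. For a known drift magnitude, Doerks, Ekström and Wang (2026) give sharp comparisons of sequential and fixed-duration tests.

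We know of no earlier result that bounds optimal DT sharply in terms of ER across all drift distributions.

### 1.3. Overview of the article

Section 2 defines the decision problem. Section 3 shows that the curve is a sharp bound for ER above about 8.32%, and that its peak is a bound at every ER. Section 4 treats lower error rates, and Section 5 discusses extensions and what remains open. The main text gives the results and the intuition behind them. All proofs are in Appendix A.

## 2. Background

### 2.1. The decision problem

Let $S=\pm1$ be the correct response. After scaling the noise to unit strength, the decision maker observes

$$dx=A\,dt+dW,\qquad x_0=0,\tag{2.1}$$

where $W$ is a Wiener process. The pair $(S,A)$ is independent of $W$ and is drawn anew on each trial from a distribution known to the decision maker. We make two assumptions.

**(i) Symmetry.** $(S,A)$ and $(-S,-A)$ have the same distribution.

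**(ii) Monotonicity.** $P(S=1\mid A)$ is nondecreasing in $A$ and is not almost surely $1/2$.

Write $a=|A|$ and let $\mu$ be its distribution, which is unrestricted. The assumptions give $E[S\mid A]=v(a)\operatorname{sgn}A$, with $v$ nondecreasing and $0\le v\le1$.

Any mixture of difficulty levels is covered, with $A=Sa$ and $v=1$. So is the extended DDM without starting point variability, in which $A$ is normal with mean $Sm_A$ and variance $s_A^2$, and $v(a)=\tanh(m_Aa/s_A^2)$. The *pure DDM* is the case in which $a$ is constant and $v=1$.

A *strategy* is any stopping time $\tau$ for the observations, possibly randomized and with finite mean, together with a response. Both ER and $\mathrm{DT}=E\tau$ are averages over all trials, pooled across difficulty.

### 2.2. Criteria for optimality

The Bayes risk, with accuracy weight $q>0$, and the reward rate are

$$\mathrm{BR}=\mathrm{DT}+q\,\mathrm{ER},\qquad \mathrm{RR}=\frac{1-\mathrm{ER}}{\mathrm{DT}+T_0+D+\mathrm{ER}\cdot D_p}.\tag{2.2}$$

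Here $T_0$ is the non-decision time, $D$ the response-stimulus interval and $D_p$ a penalty delay. We set $D_{total}=T_0+D+D_p>0$. Unless stated otherwise, "optimal" means optimal among all strategies.

Since $1/\mathrm{RR}=(\mathrm{DT}+D_{total})/(1-\mathrm{ER})-D_p$, a strategy maximizes RR if and only if it minimizes BR for the weight

$$q=\frac{\mathrm{DT}+D_{total}}{1-\mathrm{ER}}\tag{2.3}$$

computed from its own performance. Indeed, both statements say that every competitor has $\mathrm{DT}'+q\,\mathrm{ER}'\ge q-D_{total}$.

### 2.3. The pure DDM

Define

$$R(y)=2+\frac{\sinh 2y}{y},\qquad R(0)=4.\tag{2.4}$$

With threshold $z$ and $y=az$, the pure DDM has $1-2\,\mathrm{ER}=\tanh y$ and

$$\mathrm{DT}=\frac{H(\mathrm{ER})}{2a^2},\qquad H(e)=(1-2e)\log\frac{1-e}{e}.\tag{2.5}$$

In this notation, Edwards' (1965) condition for minimal BR is $z^2=qy/R(y)$. His performance curve is

$$\frac{\mathrm{DT}}{q}=\psi(1-2\,\mathrm{ER}),\qquad \psi(m)=\frac{m}{R(\operatorname{artanh}m)}.\tag{2.6}$$

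Substituting Equation 2.3 turns this into Equation 1.1.

As drift increases at fixed $q$, the optimal threshold first rises and then falls. It is highest at $y=y_*$, the positive root of $y\tanh y=1$. The corresponding error rate will be important:

$$y_*\approx1.1997,\qquad \mathrm{ER}_*=\tfrac12(1-\tanh y_*)\approx0.0832.\tag{2.7}$$

## 3. The optimal performance curve as an envelope

### 3.1. Bayes risk

We continue $R$ beyond $y_*$ by its tangent line, and modify $\psi$ accordingly:

$$\bar R(y)=\begin{cases}R(y),&y\le y_*,\\ yR(y_*)/y_*,&y\ge y_*,\end{cases}\qquad \Psi(m)=\frac{m}{\bar R(\operatorname{artanh}m)}.\tag{3.1}$$

Thus $\Psi(1-2\,\mathrm{ER})=\psi(1-2\,\mathrm{ER})$ whenever $\mathrm{ER}\ge\mathrm{ER}_*$.

**Theorem 1.** *Under (i) and (ii), every strategy minimizing BR satisfies*

$$\mathrm{DT}/q\le\Psi(1-2\,\mathrm{ER}).\tag{3.2}$$

*If $\mathrm{ER}<1/2$, the inequality is strict unless the task is a pure DDM.*

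The proof does not locate the optimal boundary. It rests on the fact that further observation can change the response only if $x$ returns to zero. For $t>0$, let

$$\langle g\rangle_t=\frac{\int g(a)e^{-a^2t/2}\mu(da)}{\int e^{-a^2t/2}\mu(da)}\tag{3.3}$$

be the posterior mean of $g(a)$ when $x_t=0$, and put

$$K(t,z)=\frac{z\,\langle\bar R(az)\rangle_t}{\langle a\,v(a)\rangle_t}.\tag{3.4}$$

Starting from $|x_t|=z$, any reduction in ER costs at least $K(t,z)$ units of time per unit of error (Appendix A.3). An optimal strategy therefore never enters the region $K>q$.

Next, DT is the mean of an explicit function $\Theta$ of the state in which the strategy stops. In every state, $\Theta/K$ is at most $\Psi$ evaluated at the decision maker's confidence (Appendix A.4). Since $\Psi$ is concave, averaging gives Equation 3.2.

### 3.2. Reward rate

Our main result follows.

**Theorem 2.** *Under (i) and (ii), every strategy maximizing RR has the following properties.*

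*(a) At every error rate,*

$$\mathrm{DT}/D_{total}\le\max_e\mathrm{OPC}(e)\approx0.1914,\tag{3.5}$$

*with equality only for a pure DDM at the peak of its curve.*

*(b) If $\mathrm{ER}_*\le\mathrm{ER}<1/2$, then $\mathrm{DT}/D_{total}\le\mathrm{OPC}(\mathrm{ER})$, with equality only for a pure DDM.*

*Conversely, every pair with $0<\mathrm{ER}<1/2$ and $0<\mathrm{DT}/D_{total}\le\mathrm{OPC}(\mathrm{ER})$ is RR-optimal in some task satisfying (i) and (ii).*

For $\mathrm{ER}\ge\mathrm{ER}_*$, the set of performances that can be optimal is thus known exactly. Table 1 compares the curve with the bound obtained from Equations 2.3 and 3.2.

| ER | 0.40 | 0.30 | 0.174 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| Pure DDM | 0.090 | 0.155 | 0.191 | 0.172 | 0.127 | 0.044 |
| Upper bound under (i) and (ii) | 0.090 | 0.155 | 0.191 | 0.172 | 0.134 | 0.086 |

*Table 1. Values of $\mathrm{DT}/D_{total}$ at maximal reward rate.*

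### 3.3. The cost of being too slow

The envelope also constrains decision makers who are not optimal. For a given task, let $f(e)$ be the infimum of DT over strategies with $\mathrm{ER}\le e$.

**Theorem 3.** *Assume (i) and (ii). If some strategy attains $(\mathrm{ER}_1,\mathrm{DT}_1)$ with $\mathrm{ER}_*\le\mathrm{ER}_1<1/2$, then*

$$f(e)\le\mathrm{DT}_1\,\frac{H(e)}{H(\mathrm{ER}_1)}\qquad\text{for }\mathrm{ER}_1<e<\tfrac12.\tag{3.6}$$

By Equation 2.5, the right side is the speed-accuracy curve of the pure DDM fitted to the observed point. Any speed-up promised by that fit is therefore available, to arbitrary precision, even if the fitted model is wrong.

For a point above the optimal performance curve, the fitted model reaches its best RR at a higher error rate. Hence, for $\mathrm{ER}_1\ge\mathrm{ER}_*$, the loss of reward computed from the pure DDM is a lower bound on a slow participant's true loss.

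## 4. Low error rates

### 4.1. Fixed thresholds

If only constant thresholds $\pm z$ are allowed, the restriction on ER disappears.

**Theorem 4.** *Assume (i) and (ii). If a fixed threshold $z>0$ is a stationary point of BR as a function of $z$, then $\mathrm{DT}/q\le\psi(1-2\,\mathrm{ER})$. If it is a stationary point of RR, then $\mathrm{DT}/D_{total}\le\mathrm{OPC}(\mathrm{ER})$.*

This proves that drift variability cannot raise the curve, as the Gaussian computations of Bogacz et al. (2006) suggested. It also covers every local optimum at which a hill-climbing learner might settle.

### 4.2. An optimal strategy above the curve

One might now expect the curve to bound every optimal strategy at every error rate. It does not.

**Theorem 5.** *Let $A=Sa$, where $a=1$ with probability $0.8$ and $a=2$ with probability $0.2$, independently of the fair sign $S$. There is a sequence of delays $D_{total}\to\infty$ with RR-optimal strategies for which $\mathrm{ER}\to0$ and $\mathrm{DT}/D_{total}>\mathrm{OPC}(\mathrm{ER})$.*

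At very high accuracy the decision maker observes for long enough to learn the difficulty as well as the answer. Part of the information collected then concerns difficulty, and this acts as a fixed overhead on DT. In the example, the overhead is large enough to lift performance above the curve.

## 5. General discussion

### 5.1. Summary

The optimal performance curve was derived for a single model. Under (i) and (ii), it is also the exact upper edge of optimal behavior over all drift distributions when $\mathrm{ER}\ge\mathrm{ER}_*$. A participant above it in this range, or above its peak at any ER, cannot be maximizing RR in any such task. Neither hidden drift variability nor time-varying thresholds can change that conclusion.

Points below the curve need the opposite caution. Each is optimal in some task, so pooled ER and DT alone cannot show that such a participant is too hasty.

### 5.2. Extensions

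The upper bounds in Theorems 1 and 2 persist if the signal fades, that is, if $A$ in Equation 2.1 is multiplied by a known positive, continuous, nonincreasing function $\varphi(t)$ (Appendix A.9). Some condition on time course is needed. If a very strong signal begins only at time $t_0<D_{total}$, waiting for it beats guessing, so $\mathrm{DT}/D_{total}$ can approach 1.

We have not determined the exact envelope below $\mathrm{ER}_*$. Theorem 5 is asymptotic, and the largest error rate at which the curve can be exceeded may be far below 8.32%. We also leave open the case of biased alternatives. Noise in the starting point lies outside our model, and Bogacz et al. (2006) found numerically that it raises the curve.

## Appendix A. Mathematical details

Two devices below come from earlier work. Rewriting a stopping problem by martingales so that it can be minimized pointwise follows Beibel and Lerche (1997). Bounding performance by revealing a hidden variable is a form of information relaxation (Brown, Smith & Sun, 2010).

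We often use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. Quotients such as $\sinh y/y$ are extended to $y=0$ by continuity.

### A.1. Properties of $\bar R$ and $\Psi$

The power series of $R$ shows that it is convex and strictly increasing on $[0,\infty)$. Also

$$\frac{d}{dy}\frac{R(y)}{y}=\frac{2\sinh2y}{y^3}\,(y\tanh y-1).$$

Hence the tangent to $R$ at $y_*$ passes through the origin. It follows that $\bar R$ is convex, $C^1$ and strictly increasing, that $\bar R\le R$, and that $y/\bar R(y)$ is nondecreasing.

Put $g(m)=(1-m^2)\operatorname{artanh}m$. Then $g''(m)=-2\operatorname{artanh}m-2m/(1-m^2)\le0$, and

$$\psi(m)=\frac12\left(\frac1m+\frac1{g(m)}\right)^{-1}.\tag{A.1}$$

The harmonic mean is concave and increasing in each argument, so $\psi$ is concave. The function

$$\frac{m}{\operatorname{artanh}m}=\int_0^1(1+m)^u(1-m)^{1-u}\,du\tag{A.2}$$

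is concave and decreasing. For $m\ge\tanh y_*$, $\Psi$ is a positive multiple of it. The two pieces of $\Psi$ join with equal slope, so $\Psi$ is concave. Both $\psi$ and $\Psi$ extend continuously to $[0,1]$.

Since $R$ and $\bar R$ are strictly increasing,

$$\rho\,\psi(m)\le\psi(\rho m),\qquad \rho\,\Psi(m)\le\Psi(\rho m)\qquad(0<\rho\le1,\ 0<m<1),\tag{A.3}$$

strictly if $\rho<1$. Finally, Equation A.1 gives, with $\psi=\psi(1-2e)$,

$$\psi=-\frac{H(e)}{H'(e)},\qquad \frac{\psi}{1-e-\psi}=\mathrm{OPC}(e).\tag{A.4}$$

### A.2. Expressions for ER and DT

Let $\mathcal F_t$ be the decision maker's filtration, with the usual augmentation, and let $\mathcal G_t$ also include the value of $a$.

Relative to zero drift, the path up to $\tau$ has likelihood $\exp(Ax_\tau-A^2\tau/2)$. The posterior of $a$ is therefore proportional to $\cosh(ax_\tau)e^{-a^2\tau/2}\mu(da)$, and $E[S\mid\mathcal G_\tau]=v(a)\tanh(ax_\tau)$. In particular, responding by the sign of $x_\tau$ minimizes ER. We write $\mathrm{ER}(\tau)$ for the error rate of this response.

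In the filtration $\mathcal G$, the innovations representation is $dx=a\tanh(ax)\,dt+d\widetilde W$, with $\widetilde W$ a Wiener process. Let $\ell$ be the local time of $x$ at zero, so that $d|x|=\operatorname{sgn}(x)\,dx+d\ell$. Let $s_a(z)=\tanh(az)/a$.

The generator $\frac12\partial_z^2+a\tanh(az)\partial_z$ maps $s_a(z)$ to $0$ and $zs_a(z)$ to $1$. These two functions have slopes $1$ and $0$ at the origin. By the Itô–Tanaka formula,

$$s_a(|x_t|)-\ell_t\qquad\text{and}\qquad|x_t|s_a(|x_t|)-t\tag{A.5}$$

are local $\mathcal G$-martingales.

When $E\tau<\infty$, both are uniformly integrable up to $\tau$. To see this, put $W^*=\sup_{t\le\tau}|W_t|$. For $t\le\tau$ we have $|x_t|\le2\max(a\tau,W^*)$, so

$$s_a(|x_t|)^2\le|x_t|s_a(|x_t|)\le\min(x_t^2,|x_t|/a)\le2\tau+4(W^*)^2 .$$

The right side is integrable by Doob's inequality. Localization and monotone convergence then give $E\ell_\tau<\infty$ as well.

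Define

$$M(t,z)=\frac{\langle v(a)\sinh az\rangle_t}{\langle\cosh az\rangle_t},\qquad \Theta(t,z)=\frac{z\,\langle a^{-1}\sinh az\rangle_t}{\langle\cosh az\rangle_t},$$

and set $M=\Theta=K=0$ at $(0,0)$. Optional stopping in Equation A.5 and conditioning on $\mathcal F_\tau$ yield

$$E\tau=E\,\Theta(\tau,|x_\tau|),\qquad 1-2\,\mathrm{ER}(\tau)=E\,M(\tau,|x_\tau|)=E[a\,v(a)\,\ell_\tau].\tag{A.6}$$

We need one more identity. Let $\sigma\le\tau$ be $\mathcal F$-stopping times. Let $G\ge0$ be a function of $a$ that may also depend on $\mathcal F_\sigma$-measurable variables. Then

$$E[G(a)(\ell_\tau-\ell_\sigma)]=E\int_\sigma^\tau\langle G\rangle_t\,d\ell_t.\tag{A.7}$$

Indeed, $\ell$ is continuous, increasing and $\mathcal F$-adapted. The integrand $G(a)$ may therefore be replaced by its optional projection, $\langle G(a)\cosh ax_t\rangle_t/\langle\cosh ax_t\rangle_t$. This equals $\langle G\rangle_t$ when $x_t=0$, which is the only time that $\ell$ grows.

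### A.3. A boundary that optimal strategies do not cross

For fixed $z>0$, the function $K(t,z)$ is nondecreasing in $t$. To see this, note that $z/K(t,z)$ is the mean of $a\,v(a)/\bar R(az)$ under the distribution proportional to $\bar R(az)e^{-a^2t/2}\mu(da)$. That function of $a$ is nondecreasing, by (ii) and Section A.1. The time derivative of its mean is $-\frac12$ times its covariance with $a^2$, and so is at most zero.

In particular, $K(t,|x_t|)\le K(1,|x_t|)\to0$ as $t\to0$. Thus $K(t,|x_t|)$ is continuous on $[0,\infty)$ and starts at zero. Let $\sigma_q>0$ be the first time that it reaches $q$.

**Lemma 1.** *If $E\tau<\infty$ and $\sigma=\min(\tau,\sigma_q)$, then*

$$E[\tau-\sigma]\ge q\,\big(\mathrm{ER}(\sigma)-\mathrm{ER}(\tau)\big).$$

*Proof.* Put $\Gamma(z)=zR(az)/2=z+\sinh(2az)/(2a)$, which is increasing in $z$. For fixed $z$,

$$\frac{d}{du}\big[(u-\Gamma(z))\,s_a(u)\big]=\frac{\Gamma(u)-\Gamma(z)}{\cosh^2au}.\tag{A.8}$$

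Hence $(u-\Gamma(z))s_a(u)$ is minimized over $u\ge0$ at $u=z$.

Take $z=|x_\sigma|$ and compare the values at $u=|x_\tau|$ and $u=z$. Conditioning on $\mathcal G_\sigma$ and using Equation A.5 gives

$$E[\tau-\sigma\mid\mathcal G_\sigma]\ge\Gamma(z)\,E[\ell_\tau-\ell_\sigma\mid\mathcal G_\sigma].\tag{A.9}$$

On $\{\sigma<\tau\}$ we have $K(t,z)\ge K(\sigma,z)=q$ for all $t\ge\sigma$. Using $R\ge\bar R$, and Equation A.7 twice, we obtain

$$E[\tau-\sigma]\ge\frac12E\int_\sigma^\tau z\langle\bar R(az)\rangle_t\,d\ell_t\ge\frac q2E\int_\sigma^\tau\langle a\,v(a)\rangle_t\,d\ell_t=\frac q2E[a\,v(a)(\ell_\tau-\ell_\sigma)].$$

By Equation A.6, the last expression is $q(\mathrm{ER}(\sigma)-\mathrm{ER}(\tau))$. ∎

### A.4. An inequality that holds in every state

**Lemma 2.** *For $t,z>0$ we have $\Theta(t,z)\le K(t,z)\,\Psi(M(t,z))$. The inequality is strict unless the task is a pure DDM.*

*Proof.* Write $y=az$ and drop the subscript $t$. Define $\bar y=\langle y\rangle$ and

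$$m_0=\tanh L=\frac{\langle\sinh y\rangle}{\langle\cosh y\rangle},\qquad \rho=\frac{\langle v\sinh y\rangle}{\langle\sinh y\rangle},\qquad U=\frac{\langle\sinh y/y\rangle}{\langle\cosh y\rangle}.$$

Then $0<\rho\le1$, $M=\rho m_0$ and $\Theta/K=U\langle yv\rangle/\langle\bar R(y)\rangle$.

Both $v$ and $\sinh y/y$ are nondecreasing. Chebyshev's inequality under the distribution weighted by $y$ gives $\langle yv\rangle\le\rho\bar y$. Jensen's inequality gives $\langle\bar R(y)\rangle\ge\bar R(\bar y)$. Thus

$$\Theta/K\le\rho\,U\,\bar y/\bar R(\bar y).\tag{A.10}$$

We bound $U$ in two ways. First, Chebyshev's inequality gives $\bar y\,\langle\sinh y/y\rangle\le\langle\sinh y\rangle$, so $U\le m_0/\bar y$.

Second, $k(u)=\log\langle e^{uy}\rangle$ is convex, and $k(1)-k(-1)=2L$. Let $k_0+Lu$ be its chord over $[-1,1]$. Then

$$\langle\sinh y/y\rangle=\frac12\int_{-1}^1e^{k(u)}du\le e^{k_0}\frac{\sinh L}{L},\qquad\langle\cosh y\rangle=e^{k_0}\cosh L,$$

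so $U\le m_0/L$.

Hence $U\le m_0/Y$, where $Y=\max(\bar y,L)$. Since $y/\bar R(y)$ and $\bar R(y)$ are both nondecreasing, Equations A.10 and A.3 give

$$\frac\Theta K\le\rho\,\frac{m_0}{Y}\,\frac{Y}{\bar R(Y)}\le\frac{\rho\,m_0}{\bar R(L)}=\rho\,\Psi(m_0)\le\Psi(M).$$

If $\mu$ is not a point mass, both bounds on $U$ are strict. If it is a point mass and $v<1$ there, the last inequality is strict. ∎

### A.5. Proofs of Theorems 1 and 2

*Theorem 1.* Let $\tau$ be the stopping time of a strategy minimizing BR, so that its error rate is $\mathrm{ER}(\tau)$. Take $q'>q$ and $\sigma=\min(\tau,\sigma_{q'})$. Lemma 1 gives

$$0\ge\mathrm{BR}(\tau)-\mathrm{BR}(\sigma)\ge(1-q/q')\,E[\tau-\sigma].$$

Thus $\tau\le\sigma_{q'}$ almost surely. Letting $q'\downarrow q$ gives $K(\tau,|x_\tau|)\le q$. Equation A.6, Lemma 2 and Jensen's inequality now yield

$$\mathrm{DT}=E\,\Theta\le q\,E\,\Psi(M)\le q\,\Psi(1-2\,\mathrm{ER}).\tag{A.11}$$

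If $\mathrm{ER}<1/2$, then $x_\tau\ne0$ with positive probability, and strictness follows from Lemma 2. ∎

*Theorem 2, upper bounds.* Substituting Equation 2.3 into Equation 3.2 gives

$$\frac{\mathrm{DT}}{D_{total}}\le\frac{\Psi(1-2\,\mathrm{ER})}{1-\mathrm{ER}-\Psi(1-2\,\mathrm{ER})}.$$

The denominator is positive because $\Psi\le1/4$. For $\mathrm{ER}\ge\mathrm{ER}_*$, the right side is $\mathrm{OPC}(\mathrm{ER})$ by Equation A.4.

As ER falls below $\mathrm{ER}_*$, the value of $\Psi$ decreases and $1-\mathrm{ER}$ increases. The right side is then less than $\mathrm{OPC}(\mathrm{ER}_*)$. This proves the bounds in (a) and (b), and the equality statements follow from Theorem 1.

*Theorem 2, converse.* Given the target pair, define $q$ by Equation 2.3, and put $m=1-2\,\mathrm{ER}$ and $\beta=\mathrm{DT}/q$. Then $0<\beta\le\psi(m)$, so there is an $L\ge\operatorname{artanh}m$ with $R(L)=m/\beta$. Consider the task with constant $v$ and $a$ given by

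$$v=\frac{m}{\tanh L},\qquad a^2=\frac{LR(L)}{qv}.$$

By Equations A.5 and A.6, every stopping time has

$$\mathrm{BR}(\tau)=q/2+E\big[(|x_\tau|-qav/2)\,s_a(|x_\tau|)\big].$$

Since $\Gamma(L/a)=qav/2$, Equation A.8 shows that the fixed threshold $L/a$ minimizes BR. It gives $1-2\,\mathrm{ER}=v\tanh L=m$ and $\mathrm{DT}=L\tanh L/a^2=q\beta$. By Section 2.2 it also maximizes RR. ∎

### A.6. The speed-accuracy frontier

The function $f$ of Section 3.3 is nonincreasing, convex (by randomization), and zero at $1/2$. The infimum $B(q)$ of BR over all strategies is concave in $q$.

Along a sequence of strategies whose risk tends to $B(q)$, any limit point of ER is a supergradient of $B$ at $q$. So wherever $B$ is differentiable, every such sequence has

$$\mathrm{ER}\to B'(q),\qquad\mathrm{DT}\to B(q)-qB'(q).\tag{A.12}$$

**Lemma 3.** *Let $\Xi$ be continuous and concave on $[0,1/2]$. Suppose that $B(q)-qB'(q)\le q\,\Xi(B'(q))$ at every point of differentiability $q>q_0\ge0$. Then $f(e)\le-f'(e)\,\Xi(e)$ whenever $f'(e)$ exists and is less than $-q_0$.*

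*Proof.* The one-sided derivatives of $B$ are limits of derivatives. Hence $B(q)-qe\le q\,\Xi(e)$ holds for $q>q_0$ when $e$ is either one-sided derivative. By concavity of $\Xi$, it holds for every supergradient $e$ between them. If $q=-f'(e)$, convexity of $f$ gives $B(q)=f(e)+qe$, and $e$ is a supergradient of $B$ at $q$. ∎

*Proof of Theorem 3.* By Lemma 1, truncating a strategy at $\sigma_q$ does not increase BR. The truncated strategy stops with $K\le q$, so it satisfies Equation A.11. Applying this to a minimizing sequence and using Equation A.12 verifies the hypothesis of Lemma 3, with $q_0=0$ and $\Xi(e)=\Psi(1-2e)$.

Therefore $f(e)\le-f'(e)\psi(1-2e)$ almost everywhere on $(\mathrm{ER}_1,1/2)$. (If $f'(e)=0$, then $f(e)=0$ and this is trivial.) By Equation A.4, the inequality says that $(f/H)'\le0$. Since $f$ is locally Lipschitz on this interval, $f/H$ is nonincreasing there. Its limit at the left endpoint is at most $\mathrm{DT}_1/H(\mathrm{ER}_1)$. ∎

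### A.7. Fixed thresholds

*Proof of Theorem 4.* Let $y=az$, and take expectations under $\mu$. Put

$$w=E[\tanh y/y],\qquad s=E[\operatorname{sech}^2y],\qquad m_0=\tanh L=E[\tanh y].$$

Then $\mathrm{DT}=z^2w$, and $1-2\,\mathrm{ER}=E[v\tanh y]=\rho m_0$ for some $0<\rho\le1$.

For either criterion, stationarity means that $d\,\mathrm{DT}/dz=-q\,d\,\mathrm{ER}/dz$, with $q$ given by Equation 2.3 in the case of RR. We may differentiate under the expectations, because the derivatives are bounded uniformly in $a$ near any $z>0$. This gives

$$\frac{\mathrm{DT}}q=\frac{w}{2(w+s)}\,E[v\,y\operatorname{sech}^2y].$$

The ratio $y\operatorname{sech}^2y/\tanh y=2y/\sinh2y$ is decreasing. Chebyshev's inequality under the distribution weighted by $\tanh y$ therefore gives $E[v\,y\operatorname{sech}^2y]\le\rho\,E[y\operatorname{sech}^2y]$.

Concavity of $\tanh$ gives $(y-L)\operatorname{sech}^2y\le\tanh y-\tanh L$, and hence $E[y\operatorname{sech}^2y]\le Ls$. Jensen's inequality and Equation A.2 give $s\le1-m_0^2$ and $w\le m_0/L$. Using Equations A.1 and A.3,

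$$\frac{\mathrm{DT}}q\le\frac{\rho L}2\left(\frac1s+\frac1w\right)^{-1}\le\frac{\rho L}2\left(\frac1{1-m_0^2}+\frac L{m_0}\right)^{-1}=\rho\,\psi(m_0)\le\psi(\rho m_0).$$

Equations 2.3 and A.4 give the statement for RR. ∎

### A.8. Two difficulty levels

*Proof of Theorem 5.* Write $\mu_1=0.8$ and $\mu_2=0.2$. We show that $f/H$ tends to $4/9$ strictly from above as $e\to0$, and that this is incompatible with staying under the curve. Second-order corrections of this kind are familiar in composite sequential testing (Lorden, 1977; Pollak, 1978). The argument below is self-contained.

*Upper bound on $f$.* Stop when the posterior log odds reach $\pm\lambda$, where $\lambda=\log((1-e)/e)$. This gives $\mathrm{ER}=e$. For $x\ge0$ and $b\in\{1,2\}$, the log odds are at least

$$\log\mu_b+(b+1)x-(b^2-1)t/2.$$

Under $A=b$ this expression has drift $(b+1)^2/2$, and $x>0$ when it reaches $\lambda$. The mean stopping time under $A=\pm b$ is thus at most $2(\lambda-\log\mu_b)/(b+1)^2$. Since $\sum_b2\mu_b/(b+1)^2=4/9$,

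$$\limsup_{e\to0}f(e)/H(e)\le4/9.\tag{A.13}$$

*Lower bound on $f$.* Take any strategy with $\mathrm{ER}\le e$. By randomizing between it and its mirror image, we may assume that it has the same error probability $e_b$ and mean time $T_b$ under $A=b$ and $A=-b$. Then $e_1\le e/0.8$ and $e_2\le5e$.

Let $P_b$ be the law of the stopped observations under $A=b$, and let $Q=0.9P_1+0.1P_2$. The Kullback–Leibler divergences are $\mathrm{KL}(P_b\|P_{-1})=(b+1)^2T_b/2$. Therefore

$$\tfrac94\,\mathrm{DT}=0.9\,\mathrm{KL}(P_1\|P_{-1})+0.1\,\mathrm{KL}(P_2\|P_{-1})=\mathrm{KL}(Q\|P_{-1})+I.$$

Here $I$ is the mutual information between the stopped observations and a label $b$ drawn with probabilities $(0.9,0.1)$.

Let $h$ be the binary entropy in natural units. The response $+1$ has probability $p\ge1-9e/8$ under $Q$, and probability $e_1$ under $P_{-1}$. The data processing inequality gives

$$\mathrm{KL}(Q\|P_{-1})\ge p\log(1/e_1)-h(p)\ge\log(1/e)+\log0.8-o(1),$$

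uniformly over strategies as $e\to0$.

To bound $I$, fix $t$. The event of responding $+1$ by time $t$ has probability at most $5e$ under $A=-b$. The likelihood ratio of $b$ to $-b$ at time $t$ has second moment $\exp(4b^2t)$ under $A=-b$. Applying the Cauchy–Schwarz inequality, and adding the probability of responding $-1$, we get

$$P_b(\tau\le t)\le\sqrt{5e\,\exp(16t)}+5e.$$

Now guess that $b=2$ exactly when $\tau>t$ and $x_t>3t/2$. This guess is wrong with probability at most the preceding bound plus $P(W_t>t/2)$. Letting $e\to0$ and then $t\to\infty$, Fano's inequality gives $I\ge h(0.1)-o(1)$, again uniformly.

Finally, $h(0.1)+\log0.8\approx0.3251-0.2231>0.1$, and $H(e)=\log(1/e)+o(1)$. Thus

$$f(e)\ge\tfrac49\,\big(H(e)+0.1\big)\quad\text{for all small }e.\tag{A.14}$$

*Conclusion.* A BR-optimal strategy exists for each $q$. Ekström and Vaicenavicius (2015) establish this for testing the sign of $A$ whenever $E\exp(\varepsilon A^2)<\infty$ for some $\varepsilon>0$.

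Suppose that for all large $q$ these strategies satisfy $\mathrm{DT}\le q\,\psi(1-2\,\mathrm{ER})$. Equation A.12 and Lemma 3 then apply with $\Xi(e)=\psi(1-2e)$. Since $f$ is convex and unbounded near zero, $f'(e)\to-\infty$. As in Section A.6, it follows that $f/H$ is nonincreasing near zero. Equation A.13 then forces $f/H\le4/9$ there, contradicting Equation A.14.

Hence $\mathrm{DT}>q\,\psi(1-2\,\mathrm{ER})$ for optimal strategies along some sequence $q\to\infty$. Their error rates tend to zero, because $\mathrm{ER}\le e+f(e)/q$ for every $e>0$. By Section 2.2, they maximize RR for $D_{total}=q-B(q)\ge q/2$. Equation A.4 gives $\mathrm{DT}/D_{total}>\mathrm{OPC}(\mathrm{ER})$. ∎

### A.9. Fading signals

Suppose that $dx=A\varphi(t)\,dt+dW$, with $\varphi$ as in Section 5.2. In the clock $u=\int_0^t\varphi^2$, the process $\int\varphi\,dx$ obeys Equation 2.1, possibly on a bounded interval. Real time is $C(u)=\int_0^u\kappa$, where $\kappa(u)=\varphi(C(u))^{-2}$ is positive and nondecreasing. Thus $\mathrm{DT}=E\,C(\tau)$.

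Define $\sigma_q$ using $\kappa(u)K(u,z)$ in place of $K$. We have $C(\tau)-C(\sigma)\ge\kappa(\sigma)(\tau-\sigma)$. Multiplying Equation A.9 by $\kappa(\sigma)$ therefore proves Lemma 1 with $E[C(\tau)-C(\sigma)]$ on the left. As before, an optimal strategy stops with $\kappa K\le q$.

Equation A.5 also gives $E(\tau-u)_+\le E[\Theta(\tau,|x_\tau|);\,\tau>u]$ for each $u\ge0$. Integrating this against $\kappa(0)\delta_0+d\kappa$, and then applying Lemma 2 and Jensen's inequality, we obtain

$$\mathrm{DT}\le E[\kappa(\tau)\,\Theta]\le q\,\Psi(1-2\,\mathrm{ER}).$$

The reward rate bounds follow as in Section A.5. ∎
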